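# A Short Proof of Geometric Convergence for Simulation-based Dynamic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the Polson–Sorensen theorem on annealed Q-value iteration. For a finite discounted problem and a sufficiently large annealing parameter, the iterates converge geometrically to the solution of the annealed Bellman equation. Their Monte Carlo versions do the same when the sample size grows at a suitable geometric rate. The proof uses one elementary inequality and Banach's fixed point theorem, and does not require unique optimal decisions. It also covers states in a cube with a smooth transition density. An example shows that convergence can fail with infinitely many decisions.

**Keywords:** Q-values, Bellman Equation, Simulated Annealing, Boltzmann Softmax, Monte Carlo, Geometric Convergence.

## 1 Introduction

We revisit the convergence theorem of Polson and Sorensen (2010). Their algorithm replaces the maximum in Bellman's equation by a Boltzmann average with parameter $\lambda$, and estimates the resulting expectation by simulation. Their theorem concerns finite vectors of Q-values with unique optimal decisions. It asserts that the exact and simulated iterations converge geometrically for large $\lambda$, with the sample size increasing as the solution is approached.

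The difficulty is that the Boltzmann average can expand distances (Littman, 1996), and the annealed equation can have several solutions (Asadi and Littman, 2017). For fixed $\lambda$, Song et al. (2019), Pan et al. (2019) and Lee and Na (2024) show that Boltzmann iterations approach a neighborhood of the optimal values. Pan et al. also obtain convergence when $\lambda$ increases to infinity. The closest recent work is Lu et al. (2026), who study the average-reward equation with ties allowed. They prove uniqueness under an identification assumption, and suggest from the limiting derivative that it might be relaxed for large $\lambda$.

The only earlier proof of the theorem known to us is the original one. It bounds the Jacobian and Hessian of the annealing weights, expands the transition matrix to second order, and analyzes an error recursion $d_{g+1}\le Ld_g+Kd_g^2$. That recursion forces convergence only after the error falls below $(1-L)/K$, so a further argument is needed from the initial point.

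We do not differentiate the weights, and we need no separate argument for the early iterations. We bound the difference between two Boltzmann averages with a constant that depends on *only one* of the two points. Placing that point at the solution gives $d_{g+1}\le Ld_g$ from any start. The same bound shows that the solution exists and is unique, and the Monte Carlo statement follows by induction.

The ingredients are familiar. The uniform $O(1/\lambda)$ error of the Boltzmann average appears in Song et al. (2019) and Pan et al. (2019). Chen et al. (2023) and Whitehouse et al. (2025) exploit the fact that its actual bias is of smaller order. The ratio bound for the weights is the one used for the exponential mechanism of McSherry and Talwar (2007). Geometrically growing samples are a standard device; see Friedlander and Schmidt (2012). Our contribution is to combine the first three into a contraction estimate.

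Section 2 defines the iterations and Section 3 contains the whole proof. Section 4 examines its scope, and Section 5 concludes.

## 2 The Annealed Bellman Equation

### 2.1 Q-Values

There is a finite state space $S$, a set of $n$ decisions, a utility $u(s,d)$, transition probabilities $p(s'|s,d)$ and a discount factor $\beta\in(0,1)$. We write $\|\cdot\|$ for the supremum norm. The optimal Q-values solve

$$Q^*(s,d)=u(s,d)+\beta\sum_{s'}p(s'|s,d)\max_{d'}Q^*(s',d').$$

For $\lambda>0$ and $x\in\mathbb R^n$, the annealing weights and the Boltzmann average are

$$f_i(x)=\frac{e^{\lambda x_i}}{\sum_j e^{\lambda x_j}},\qquad b(x)=\sum_i f_i(x)\,x_i .$$

The annealed operator, written $u+\beta P^qq$ by Polson and Sorensen, is

$$Tq(s,d)=u(s,d)+\beta\sum_{s'}p(s'|s,d)\,b\big(q(s',\cdot)\big).$$

The exact iteration is $q^{(g+1)}=Tq^{(g)}$.

### 2.2 The Random Operator

The simulation uses a random grid, in the manner of Rust (1997). Given $q$, draw $M$ independent pairs $(s_j,d_j)$, with $s_j$ uniform on $S$ and $d_j$ drawn from the weights $f(q(s_j,\cdot))$. Let $w_{s'}$ be the vector of importance weights $w_{s'}(s,d)=|S|\,p(s'|s,d)$, and set

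$$T_Mq=u+\frac{\beta}{M}\sum_{j=1}^M q(s_j,d_j)\,w_{s_j}.$$

Then $E\,T_Mq=Tq$. The Euclidean norm satisfies $E\|w_{s_1}\|_2^2\le\kappa^2$, where $\kappa^2=n|S|^2$. Since variances of independent terms add,

$$E\|T_Mq-Tq\|^2\le E\|T_Mq-Tq\|_2^2\le\frac{\kappa^2\|q\|^2}{M}.\tag{1}$$

The simulated iteration is $q_M^{(g+1)}=T_{M_g}q_M^{(g)}$, with $q_M^{(0)}=0$ and a fresh grid of size $M_g$ at step $g$.

## 3 Geometric Convergence

### 3.1 An Inequality for the Annealing Function

Define

$$\delta_i(x)=\max_j x_j-x_i,\qquad A(x)=\sum_i\lambda\delta_i(x)\,e^{-\lambda\delta_i(x)}.$$

Since $f_i(x)\le e^{-\lambda\delta_i(x)}$ and $te^{-t}\le1$, we have

$$0\le\max_jx_j-b(x)=\sum_if_i(x)\delta_i(x)\le\frac{A(x)}\lambda\le\frac n\lambda.\tag{2}$$

The function $te^{-t}$ is 1-Lipschitz on $[0,\infty)$ and vanishes at both $0$ and $\infty$. Therefore

$$A(x)\le A(y)+2n\lambda\|x-y\|,\qquad \lim_{\lambda\to\infty}A(y)=0\ \text{ for each fixed }y.\tag{3}$$

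**Lemma:** *Let $\varepsilon>0$ and $C=2e^{2n/\varepsilon}$. For all $\lambda>0$ and $x,y\in\mathbb R^n$,*

$$|b(x)-b(y)|\le\big(1+\varepsilon+CA(y)\big)\|x-y\|.$$

**Proof:** Put $r=\|x-y\|$. If $\lambda r\ge n/\varepsilon$, then (2) gives

$$|b(x)-b(y)|\le r+n/\lambda\le(1+\varepsilon)r.$$

Suppose instead that $\lambda r<n/\varepsilon$. Both sets of weights sum to one, so

$$b(x)-b(y)=\sum_if_i(x)(x_i-y_i)-\sum_i\big(f_i(x)-f_i(y)\big)\delta_i(y).$$

The first sum has absolute value at most $r$. The ratio $f_i(x)/f_i(y)$ lies between $e^{-2\lambda r}$ and $e^{2\lambda r}$, whence

$$|f_i(x)-f_i(y)|\le(e^{2\lambda r}-1)f_i(y)\le C\lambda r\,f_i(y).$$

By (2), the second sum has absolute value at most $CA(y)\,r$. ∎

### 3.2 Convergence

**Theorem:** *Consider the finite problem of Section 2, and fix $\beta<L<\rho<1$. There is a $\lambda^*$ such that the following hold for every $\lambda>\lambda^*$.*

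*(a) The operator $T$ has a unique fixed point $q_\lambda$, and*

$$\|Tq-q_\lambda\|\le L\|q-q_\lambda\|\quad\text{for all }q.$$

*In particular, $\|q^{(g)}-q_\lambda\|\le L^g\|q^{(0)}-q_\lambda\|$ from any start.*

*(b) If $M_g\ge4\kappa^2(\rho-L)^{-2}\rho^{-2g}$ for all $g$, then*

$$E\|q_M^{(g)}-q_\lambda\|\le\rho^g\|q_\lambda\|,$$

*and $\|q_M^{(g)}-q_\lambda\|=o(\theta^g)$ almost surely for every $\theta>\rho$.*

**Proof:** (a) Define $\varepsilon$ by $\beta(1+2\varepsilon)=L$, and let

$$a(q)=\max_{s,d}\sum_{s'}p(s'|s,d)\,A\big(q(s',\cdot)\big).$$

Averaging the Lemma over $s'$ shows that

$$a(q')\le\varepsilon/C\quad\Longrightarrow\quad\|Tq-Tq'\|\le L\|q-q'\|\ \text{ for all }q.\tag{4}$$

Put $\alpha=a(Q^*)$, and let $B$ be the closed ball about $Q^*$ of radius $R=\alpha/(\lambda(1-L))$. By (3),

$$\sup_{q'\in B}a(q')\le\alpha+2n\lambda R=\Big(1+\frac{2n}{1-L}\Big)\alpha\longrightarrow0\quad\text{as }\lambda\to\infty.$$

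Choose $\lambda^*$ so that (4) applies to every $q'\in B$ whenever $\lambda>\lambda^*$.

Bellman's equation and (2) give $\|TQ^*-Q^*\|\le\alpha/\lambda$. Taking $q'=Q^*$ in (4), we obtain

$$\|Tq-Q^*\|\le L\|q-Q^*\|+\alpha/\lambda\quad\text{for all }q.\tag{5}$$

As $LR+\alpha/\lambda=R$, the operator $T$ maps $B$ into itself. It is a contraction there by (4), so Banach's theorem gives a fixed point $q_\lambda\in B$. Now (4) with $q'=q_\lambda$ is the stated inequality, which also excludes any other fixed point.

(b) Write $e_g=E\|q_M^{(g)}-q_\lambda\|$, so that $e_0=\|q_\lambda\|$. If $e_g\le\rho^g\|q_\lambda\|$, then $E\|q_M^{(g)}\|\le2\|q_\lambda\|$. Conditioning on $q_M^{(g)}$ and using (a) and (1),

$$e_{g+1}\le Le_g+\frac{2\kappa\|q_\lambda\|}{\sqrt{M_g}}\le\big(L+(\rho-L)\big)\rho^g\|q_\lambda\|=\rho^{g+1}\|q_\lambda\|.$$

This proves the bound by induction. For $\theta>\rho$, the series $\sum_g\theta^{-g}\|q_M^{(g)}-q_\lambda\|$ then has finite mean, so its terms tend to zero almost surely. ∎

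### 3.3 Relation to the Original Statement

*Uniformity.* Polson and Sorensen work on a compact set $\mathcal Q$ of Q-values with unique optimal decisions. On such a set the best decision always leads by at least some $\Delta>0$. Hence $a(q)\le n\lambda\Delta e^{-\lambda\Delta}$ on $\mathcal Q$ once $\lambda\Delta\ge1$. If $Q^*\in\mathcal Q$, the proof therefore gives a threshold depending only on $\Delta,n,\beta,L$. If it is instead a solution of the annealed equation that is assumed to lie in $\mathcal Q$, then (4) applies to it directly, with a threshold depending on the same quantities.

*One simulated step.* They also express the Monte Carlo claim as a contraction over one step for large $M$. For $q\ne q_\lambda$, part (a), (1) and Chebyshev's inequality give this in the form

$$P\big(\|T_Mq-q_\lambda\|>\rho\|q-q_\lambda\|\big)\le\frac{\kappa^2\|q\|^2}{M(\rho-L)^2\|q-q_\lambda\|^2}.$$

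*Varying $\lambda$.* Their proof allows the parameter to depend on $g$. If $\lambda^{(g)}>\lambda^*+cg$ for some $c>0$, then $\alpha/\lambda^{(g)}$ decays geometrically, by the definition of $A$. With $M_g$ as in (b), inequalities (1) and (5) give

$$E\|q_M^{(g+1)}-Q^*\|\le\rho\,E\|q_M^{(g)}-Q^*\|+O(\gamma^g)$$

for some $\gamma<1$, and likewise for the exact iterates. Both iterations then converge geometrically to $Q^*$ itself.

## 4 Scope: An Extension and Two Examples

### 4.1 Case I: Continuous States

**Corollary:** *Let $S=[0,1]^m$, with finitely many decisions and bounded measurable $u$. Suppose that the transition density $p(s'|s,d)$ and its partial derivatives in $s$, up to some order $k>m/2$, are continuous in $(s,s')$. Then the Theorem holds for bounded measurable $q$, with $w_{s'}(s,d)=p(s'|s,d)$ and a suitable finite $\kappa$.*

**Proof:** Replace sums over states by integrals, and maxima over states by suprema. Finiteness of $S$ was used only for $\alpha\to0$ and for (1).

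The first follows by dominated convergence, because $A\le n$ and

$$\alpha\le(\sup p)\int A\big(Q^*(s',\cdot)\big)\,ds'.$$

For the second, let $H$ be the Hilbert space of functions $h(s,d)$ whose weak derivatives in $s$ up to order $k$ are square integrable. Since $k>m/2$, Sobolev's embedding theorem says that $H$ embeds continuously in the continuous functions with the supremum norm (Adams and Fournier, 2003). Scale its norm so that $\|h\|\le\|h\|_H$. The map $s'\mapsto w_{s'}$ is continuous into $H$. Thus (1) holds with $\|\cdot\|_H$ in place of $\|\cdot\|_2$ and $\kappa=\max_{s'}\|w_{s'}\|_H$. ∎

### 4.2 Case II: A Fixed Sample Size

Take one state and two decisions with utilities $1$ and $0$. After the first step, the two simulated Q-values always differ by one. The worse decision is then drawn with probability $\pi=1/(1+e^\lambda)$. With constant $M$,

$$q_M^{(g+1)}(1)-\beta q_M^{(g)}(1)=1-\beta N_g/M\qquad(g\ge1),$$

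where the $N_g$ are independent binomial $(M,\pi)$ variables. The right side has no limit, even in probability, so neither do the iterates. A constant sample size therefore cannot suffice in (b).

### 4.3 Case III: Infinitely Many Decisions

The algorithm is also defined for infinite decision sets, with annealing weights proportional to $e^{\lambda q(s,d)}\mu(\mathrm{d}d)$ for a reference measure $\mu$. The Theorem can then fail, even with a compact decision set, continuous data and a unique optimal decision.

Take one state and decisions $d\in\{0\}\cup\{2^{-j}:j\ge0\}$, and let $\mu$ put mass $e^{-4^j}$ at $2^{-j}$. Decision $d$ has utility $-d$. The process continues with probability $d$ and otherwise stops. The unique optimal decision is $0$.

Let $m(t)$ and $v(t)=-m'(t)$ be the mean and variance of $d$ under the probability measure proportional to $e^{-td}\mu$. The exact iterates from zero are $q^{(g)}(d)=-c_gd$, where

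$$c_0=0,\qquad c_{g+1}=F(c_g),\qquad F(c)=1+\beta c\,m(\lambda c).$$

With $t=\lambda c\ge0$, we have $F'(c)=\beta\big(m(t)-tv(t)\big)\le\beta$. So $F$ has a unique fixed point $c^*\ge0$. It lies in $[1,1/(1-\beta)]$ and is analytic in $\lambda\ge0$ by the implicit function theorem.

At $t_k=6\cdot8^k$, decision $2^{-k-i}$ has weight proportional to

$$\exp\big(-4^k[4^i+6\cdot2^{-i}]\big).$$

The bracket equals $7$ for $i=0,1$ and is at least $7+|i|$ otherwise. The probabilities of $2^{-k}$ and $2^{-k-1}$ thus both tend to $1/2$, so $v(t_k)\ge(1-o(1))\,4^{-k-2}$ and $t_kv(t_k)\to\infty$. Since $\lambda c^*$ takes every positive value, there are open intervals of arbitrarily large $\lambda$ on which $F'(c^*)<-1$.

On these intervals the fixed point is repelling, and $c_g$ can converge only by hitting it exactly. Each difference $c_g-c^*$ is analytic in $\lambda$. It is nonzero at $\lambda=0$, where $c_g$ is a partial sum of the positive geometric series $c^*=\sum_{j\ge0}(\beta m(0))^j$. Hence the iteration fails to converge for all but countably many $\lambda$ in these intervals.

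## 5 Conclusion

For a finite problem and large $\lambda$, the annealed Bellman operator moves every point toward its fixed point by a fixed factor, which can be taken arbitrarily close to $\beta$. This gives both parts of the Polson–Sorensen theorem without their uniqueness assumption. Our sample size bound depends on the state space, and we have not tried to optimize it. A natural next question is which conditions on the reference measure and the transitions restore convergence for infinite decision sets.

## References

- Adams, R.A. and J.J.F. Fournier (2003). *Sobolev Spaces*, 2nd ed. Academic Press.
- Asadi, K. and M.L. Littman (2017). An Alternative Softmax Operator for Reinforcement Learning. *Proc. 34th International Conference on Machine Learning*. arXiv:1612.05628.
- Chen, Q., M. Austern and V. Syrgkanis (2023). Inference on Optimal Dynamic Policies via Softmax Approximation. arXiv:2303.04416.
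- Friedlander, M.P. and M. Schmidt (2012). Hybrid Deterministic-Stochastic Methods for Data Fitting. *SIAM Journal on Scientific Computing*, 34(3), A1380–A1405.
- Lee, D. and H. Na (2024). A Smooth Polynomial Lyapunov Certificate for Convergence of Q-Learning and Its Smooth Variants. arXiv:2404.14442, revised version.
- Littman, M.L. (1996). *Algorithms for Sequential Decision Making*. PhD Thesis, Brown University.
- Lu, N., E. Lee, R. Ao, D. Simchi-Levi and J. Lu (2026). Optimal Value Inference for Reinforcement Learning. arXiv:2609.09981.
- McSherry, F. and K. Talwar (2007). Mechanism Design via Differential Privacy. *Proc. 48th IEEE Symposium on Foundations of Computer Science*, 94–103.
- Pan, L., Q. Cai, Q. Meng, W. Chen, L. Huang and T.-Y. Liu (2019). Reinforcement Learning with Dynamic Boltzmann Softmax Updates. arXiv:1903.05926.
- Polson, N.G. and M. Sorensen (2010). A Simulation-based Approach to Stochastic Dynamic Programming. Draft of November 2010.
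- Rust, J. (1997). Using Randomization to Break the Curse of Dimensionality. *Econometrica*, 65(3), 487–516.
- Song, Z., R.E. Parr and L. Carin (2019). Revisiting the Softmax Bellman Operator: New Benefits and New Perspective. *Proc. 36th International Conference on Machine Learning*. arXiv:1812.00456.
- Whitehouse, J., Q. Chen, M. Austern and V. Syrgkanis (2025). Inference on Optimal Policy Values and Other Irregular Functionals via Softmax Smoothing. arXiv:2507.11780.
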